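\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Time-averaged random batch SVGD with suitable kernels samples smooth isoperimetric targets in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RBM-SVGD is the random batch version of Stein variational gradient descent (SVGD), introduced by Li, Li, Liu, Liu and Lu to lower the cost of an iteration. We prove that the randomness of the batches also makes it a polynomial-time sampler. No noise is injected, and batches of size two suffice. For a target satisfying a Cheeger inequality, the particles at a uniformly chosen iteration integrate any given bounded Lipschitz function to accuracy $\varepsilon$. The numbers of particles and iterations are polynomial in the dimension, $1/\varepsilon$, the Cheeger constant, the initial entropy and the bounds on the potential. We prove this in two settings. On the torus, the potential is a trigonometric polynomial of bounded degree and the kernel is the periodic Gaussian, with a non-resonant squared bandwidth of the order of the dimension. On $\R^d$, the potential is any smooth function with polynomially growing derivatives, the target has a controlled exponential moment, and the kernel is an explicit weighted one built from the score. An example shows that the full SVGD flow with the same periodic kernel can need superexponential time in the dimension when the number of particles is large. The proof measures the entropy that is dissipated by forgetting the batches.
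\end{abstract}

\section{Introduction}

Drawing samples from a density $\pi\propto e^{-V}$ in high dimension is a basic task of Bayesian inference. Stein variational gradient descent (SVGD), due to Liu and Wang \cite{LW}, approaches it with $N$ interacting particles,
\begin{equation}\label{eq:svgd}
\dot X_i=\frac1N\sum_{j=1}^N F(X_i,X_j),\qquad F(x,y)=\nabla_y\K(x,y)-\K(x,y)\nabla V(y),
\end{equation}
where $\K$ is a positive definite kernel. A time step costs $O(N^2)$ evaluations of $F$. Li, Li, Liu, Liu and Lu \cite{LLLLL} reduced this to $O(N)$ with the random batch method of \cite{JLL}, in which a particle interacts only with the other members of a small random batch. They showed that on the torus the time-continuous form of the resulting algorithm, RBM-SVGD, stays within $C(T)\sqrt\eta$ of \eqref{eq:svgd} up to time $T$, where $\eta$ is the step size. They regarded the batches mainly as a way to save work, but suggested that they might also improve ergodicity.

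A comparison with \eqref{eq:svgd} cannot at present show that the method is an efficient sampler, because this is not known for SVGD itself. The finite-particle theory \cite{SM,DN,BBG,LGLN} bounds the kernel Stein discrepancy (KSD), with constants polynomial in the dimension $d$. In high dimension a small KSD says little about the distribution. The Wasserstein rates deduced from it in \cite{BBG} have exponents that deteriorate with $d$, and the variance of the particles can collapse \cite{Ba}. Stronger conclusions are available for Gaussian targets and bilinear kernels \cite{LGBP}, for the mean field equation with rough kernels \cite{CSW,CCCF}, and, at a logarithmic rate in $N$, for a kernel built from the Green function of the target \cite{TH}. For regularized SVGD, which solves an $N\times N$ linear system at each step, \cite{HBBG} gives time-averaged Wasserstein rates with dimension-free exponents, assuming a source condition along the trajectory. One may also add a Langevin drift and Brownian noise \cite{PBS,BK}, and the convergence then comes from the added part. The long-time theory of the random batch method in \cite{JLYZ} likewise relies on Brownian noise.

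In this work we show that nothing needs to be added. For any fixed batch size $p\ge2$, RBM-SVGD has complexity polynomial in $d$, $1/\varepsilon$ and the constants of the problem. The target is assumed to satisfy a Cheeger inequality, the initial law has finite relative entropy, and the error is measured on bounded Lipschitz test functions and averaged over the iterations. Theorem~\ref{thm:torus} treats the periodic Gaussian kernel, with a suitable bandwidth, and trigonometric potentials of bounded degree on the torus. Theorem~\ref{thm:Rd} treats smooth potentials on $\R^d$ with polynomially growing derivatives and an exponential moment, using an explicit kernel adapted to the target. It covers strongly log-concave targets with such derivative bounds. We know of no earlier guarantee of this kind for non-Gaussian targets and an SVGD algorithm that has no injected noise and needs no hypothesis along its trajectory. The exponents are large, and we do not claim that the method competes with Langevin Monte Carlo.

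Heuristically, the random kicks that a particle receives add up to a diffusion after about $\eta^{-2}$ iterations. This diffusion alone does not preserve $\pi$. If the missing drift lies in the reproducing kernel Hilbert space, however, the SVGD interaction supplies it. The kernel thus has to represent only one family of vector fields, and the diffusion does the rest of the sampling. That batch noise acts as a diffusion was used by Guillin, Le Bris and Monmarch\'e \cite{GLM}, and a drift that adapts to unknown noise is the principle of adaptive thermostats \cite{JL}.

Our proof does not pass through a diffusion limit or propagation of chaos. Following Banerjee, Balasubramanian and Ghosal \cite{BBG}, we track the entropy of the joint law relative to $\pi^{\otimes N}$. The new ingredient is the mutual information between the batches and the updated particles. We bound it from below by the variational method of Barber and Agakov \cite{BA}, guessing the batches one at a time. This gives a dissipation term that controls the Stein operator on \emph{all} smooth vector fields, and not only on those of small kernel norm. Passing from dissipation to a guarantee at a random iteration follows the pattern of \cite{BCESZ}.

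\section{Mathematical background}

Let $\Omega$ be $\R^d$ or $\T^d=(\R/2\pi\mathbb Z)^d$. We write $\mu(g)=\int g\,d\mu$. We denote by $\|g\|_m$ the largest supremum norm of a partial derivative of order at most $m$ of a component of $g$. The Stein operator is
\[
S_lg=\partial_lg-g\,\partial_lV,\qquad S\psi=\sum_{l=1}^dS_l\psi_l=\nabla\cdot\psi-\nabla V\cdot\psi .
\]
Let $\HH$ be the reproducing kernel Hilbert space (RKHS) of a kernel $\K\in C^2$. For an empirical measure $\mu$, the SVGD velocity $v_\mu=\int F(\cdot,y)\,\mu(dy)$ belongs to $\HH^d$, and $D(\mu)=\|v_\mu\|_{\HH^d}$ is the KSD. The reproducing property gives $\langle v_\mu,\psi\rangle_{\HH^d}=\mu(S\psi)$, and hence
\begin{equation}\label{eq:ksd}
\mu(Sv_\mu)=D(\mu)^2,\qquad |\mu(S_lg)|\le\|g\|_{\HH}D(\mu),\qquad \|v_\mu\|_1\le\|\K\|_2^{1/2}D(\mu).
\end{equation}
We use four standard rules for RKHS norms \cite{Ar}. Adding a positive definite kernel to $\K$ does not increase them. Neither does composing the kernel and the function with a map. Multiplying $\K$ by $t>0$ multiplies them by $t^{-1/2}$. Finally, $\|g_1g_2\|_{\K_1\K_2}\le\|g_1\|_{\K_1}\|g_2\|_{\K_2}$.

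Errors are measured on the class
\[
\mathcal F=\{f:\ |f|\le1,\ f\text{ is $1$-Lipschitz}\},
\]
which defines the bounded Lipschitz distance. The target satisfies the Cheeger inequality with constant $L\ge1$ if
\begin{equation}\label{eq:cheeger}
\pi(|g-\pi(g)|)\le L\,\pi(|\nabla g|)\qquad\text{for all }g\in C^1_c(\Omega).
\end{equation}
If $\nabla^2V$ is bounded, a Poincar\'e inequality implies \eqref{eq:cheeger}, with $L$ polynomial in the Poincar\'e constant and the Hessian bound \cite{Le}. We use \eqref{eq:cheeger} only to solve the Stein equation approximately.

\begin{lemma}\label{lem:stein}
Assume that $V\in C^2$ and that \eqref{eq:cheeger} holds. Let $f\in\mathcal F$.
\begin{enumerate}
\item[(a)] If $\Omega=\T^d$ and $0<\delta\le1$, there is a smooth field $\psi$ with $\|\psi\|_2\le C\delta^{-2}$ and $|S\psi-f+\pi(f)|\le C\delta$. Here $C$ is a polynomial in $d$, $L$ and $\|\nabla^2V\|_0$.
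\item[(b)] Let $\Omega=\R^d$, and let the second derivatives of $V$ be bounded by $L(1+|x|)^r$. For each $R_0\ge1$ there is a smooth field $\psi$, supported in $\{|x|\le3R_0\}$, with $\|\psi\|_2\le(2dLR_0)^{c(r)}$ and
\[
|S\psi(x)-f(x)+\pi(f)|\le (L+1+2|x|)/R_0 .
\]
\end{enumerate}
\end{lemma}
The proof is a duality argument and is given in Appendix~\ref{app:stein}.

\section{RBM-SVGD as a sampling algorithm}

\subsection{The algorithm}

Fix $p\ge2$ and let $N=pq$. For $z=(z_1,\dots,z_p)\in\Omega^p$, define fields $b$ and $b^N$ by
\[
b_i(z)=\frac1{p-1}\sum_{j\ne i}F(z_i,z_j),\qquad
b^N_i(z)=\frac1NF(z_i,z_i)+\Big(1-\frac1N\Big)b_i(z).
\]
At each iteration we draw a fresh uniform permutation of $\{1,\dots,N\}$, cut it into consecutive ordered batches $\C_1,\dots,\C_q$ of length $p$, and set
\begin{equation}\label{eq:alg}
X^{k+1}_{\C_s}=X^k_{\C_s}+\eta\,b^N(X^k_{\C_s}),\qquad s=1,\dots,q .
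\end{equation}
Here $X_I\in\Omega^p$ denotes the particles whose indices form the tuple $I$. This is Algorithm~3 of \cite{LLLLL} with a constant step, and an iteration costs $pN$ evaluations of $F$. Put
\[
\mu_k=\frac1N\sum_{i=1}^N\delta_{X^k_i},\qquad H_k=\frac1N\kl\big(\mathrm{Law}(X^k)\,\|\,\pi^{\otimes N}\big).
\]
If the initial particles are independent with law $\rho_0$, then $H_0=\kl(\rho_0\|\pi)$.

\subsection{The entropy dissipated by the batches}

We assume that $V\in C^3$, $\K\in C^2$ and $F\in C^3$, and that for some $A\ge1$,
\begin{equation}\label{eq:B}
\|\K\|_2\le A,\qquad W(x)\,|\partial^\nu F(x,y)|\le A\quad(|\nu|\le3),
\end{equation}
where $W(x)=1+\max_{1\le|\nu|\le3}\sup_{|x'-x|\le1}|\partial^\nu V(x')|$.

For a field $h=(h_1,\dots,h_p)$ on $\Omega^p$, let $\Div h=\sum_iS^{z_i}h_i$, where $S^{z_i}$ acts on the variable $z_i$. Define
\[
\sigma=\Div b,\qquad \Theta=\tfrac12\big(\sigma b+(b\cdot\nabla)b\big).
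\]
For a scalar function $\phi$ on $\Omega^p$ and an empirical measure $\mu$, define
\[
\Gamma(\mu)=\mu^{\otimes p}(\Div\Theta),\qquad \Lambda_\phi(\mu)=\mu^{\otimes p}\big(\Div(\phi b)\big).
\]
The field $\Theta$ plays the role of the drift that compensates for the batch noise. Condition \eqref{eq:source} below says that the kernel can represent it, up to an error $\zeta$.

\begin{theorem}\label{thm:entropy}
Assume \eqref{eq:B} and $H_0<\infty$. Suppose that, for some $B\ge1$ and $\zeta\ge0$,
\begin{equation}\label{eq:source}
\Gamma(\mu)\le B\,D(\mu)+\zeta\qquad\text{for every empirical measure }\mu .
\end{equation}
There is an absolute constant $c$ such that the following holds with $C=(2pdA)^c$. If $0<\eta\le1/C$ and $\|\phi\|_2\le1$, then for every $k$,
\begin{equation}\label{eq:main}
H_{k+1}+\frac\eta2\,\E D(\mu_k)^2+\frac{\eta^2}{2p}\,\E\Lambda_\phi(\mu_k)^2
\le H_k+C\eta^2\Big(\zeta+B^2\eta+\frac1{N\eta}\Big).
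\end{equation}
\end{theorem}

\begin{proof}
In this proof, $C$ and the constants in $O(\cdot)$ are bounded by absolute powers of $2pdA$. Assume inductively that $H_k<\infty$. Write $X=X^k$, $X'=X^{k+1}$, $\mu=\mu_k$ and $D=D(\mu)$, and let $\omega$ be the permutation used in this step. By \eqref{eq:B},
\[
\|b\|_3+\|b^N\|_3+\|\sigma\|_2+\|\Div(\phi b)\|_1\le C .
\]
We shall use repeatedly that a uniform tuple of $m$ distinct indices is within total variation distance $m^2/N$ of a tuple of $m$ independent uniform indices.

\emph{Step 1: the entropy change for known batches.}
For $\eta\le1/C$, the map $T(z)=z+\eta b^N(z)$ is a diffeomorphism of $\Omega^p$ that moves each particle by at most $1$. Put $\mathbf V(z)=\sum_iV(z_i)$ and
\[
J(z)=\log\det\nabla T(z)-\mathbf V(T(z))+\mathbf V(z).
\]
Let $P_\omega$ be the density of $X'$ given $\omega$. A change of variables gives
\begin{equation}\label{eq:known}
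\E\log\frac{P_\omega(X')}{\pi^{\otimes N}(X')}=NH_k-\sum_{s=1}^q\E J(X_{\C_s}).
\end{equation}
By Taylor expansion and \eqref{eq:B},
\[
J=\eta\sigma-\frac{\eta^2}2\Big(\tr\big((\nabla b)^2\big)+b\cdot(\nabla^2\mathbf V)b\Big)+O(\eta^3+\eta/N).
\]
Direct differentiation gives
\begin{equation}\label{eq:identity}
\Div\big((b\cdot\nabla)b\big)=\tr\big((\nabla b)^2\big)+b\cdot(\nabla^2\mathbf V)b+b\cdot\nabla\sigma .
\end{equation}
Also $\mu^{\otimes p}(\sigma)=p\,\mu(Sv_\mu)=pD^2$. Therefore
\begin{equation}\label{eq:J}
\sum_{s}\E[J(X_{\C_s})\mid X]
=N\eta D^2+\frac{q\eta^2}2\,\mu^{\otimes p}\Big(b\cdot\nabla\sigma-\Div\big((b\cdot\nabla)b\big)\Big)+O(N\eta^3+\eta).
\end{equation}

\emph{Step 2: forgetting the batches.}
Let $P'$ be the density of $X'$, and let $\mathcal Q(\cdot\mid x')$ be any positive probability on permutations, depending on $x'\in\Omega^N$. By Jensen's inequality,
\[
\E\log\frac{N!\,\mathcal Q(\omega\mid X')\,P'(X')}{P_\omega(X')}
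\le\log\sum_\omega\int\mathcal Q(\omega\mid x')P'(x')\,dx'=0 .
\]
Together with \eqref{eq:known}, this yields
\begin{equation}\label{eq:BA}
N(H_k-H_{k+1})\ge\sum_s\E J(X_{\C_s})+\E\log\big(N!\,\mathcal Q(\omega\mid X')\big).
\end{equation}
We now choose $\mathcal Q$. Set
\[
\theta=\Lambda_\phi(\mu_k),\quad\theta'=\Lambda_\phi(\mu_{k+1}),\quad
\alpha=-\sigma+\theta\phi,\quad\alpha'=-\sigma+\theta'\phi .
\]
Note that $\alpha'$ is determined by $X'$. Every particle moves by $O(\eta)$, so $|\theta'-\theta|\le C\eta$. Let $\mathcal I_s$ be the set of ordered $p$-tuples of distinct indices outside $\C_1,\dots,\C_{s-1}$, and let $\langle\cdot\rangle_s$ denote the average over $I\in\mathcal I_s$. Define
\[
\mathcal Q(\omega\mid X')=\prod_{s=1}^q\frac{\exp\big(\eta\alpha'(X'_{\C_s})\big)}{\sum_{I\in\mathcal I_s}\exp\big(\eta\alpha'(X'_I)\big)} .
\]
This is a probability on permutations, and $\prod_s|\mathcal I_s|=N!$.

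\emph{Step 3: the information gained.}
Write $X'=X+\eta\Xi$. For every tuple $I$,
\[
\alpha'(X'_I)=\alpha(X_I)+(\theta'-\theta)\phi(X_I)+\eta\,\Xi_I\cdot\nabla\alpha(X_I)+O(\eta^2).
\]
For a quantity $h_I$ indexed by tuples, put $\Delta_s[h_I]=h_{\C_s}-\langle h_I\rangle_s$. Using $\log u\le u-1$ and expanding the exponential, we obtain
\begin{multline}\label{eq:four}
\log(N!\,\mathcal Q)\ge\eta\sum_s\Delta_s[\alpha(X_I)]+\eta(\theta'-\theta)\sum_s\Delta_s[\phi(X_I)]\\
+\eta^2\sum_s\Delta_s[\Xi_I\cdot\nabla\alpha(X_I)]-\frac{\eta^2}2\sum_s\langle\alpha(X_I)^2\rangle_s-CN\eta^3 .
\end{multline}
We take expectations given $X$. Given also the earlier batches, $\C_s$ is uniform in $\mathcal I_s$. Hence the first two sums are martingales in $s$. The first has mean zero. The second has $L^2$ norm at most $2\sqrt q$, so it contributes $O(\eta^2\sqrt N)$. Each summand of the fourth sum has mean $\mu^{\otimes p}(\alpha^2)+O(1/N)$.

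In the third sum $\Xi_{\C_s}=b^N(X_{\C_s})$, so the term $\Xi_{\C_s}\cdot\nabla\alpha(X_{\C_s})$ has mean $\mu^{\otimes p}(b\cdot\nabla\alpha)+O(1/N)$. To compute the mean of $\langle\Xi_I\cdot\nabla\alpha(X_I)\rangle_s$, generate $I$ as follows. Choose $p$ distinct positions uniformly among the last $p(q-s+1)$ positions, independently of $\omega$, and read off the entries of $\omega$ there. Except with probability at most $p^2/(q-s+1)$, these positions lie in $p$ different batches. Given such positions, the members of those batches form a uniform tuple of $p^2$ distinct indices. We replace them by independent indices, at a cost $O(1/N)$, and average over the batch partners of the members of $I$. The result is
\[
\mu^{\otimes p}\Big(\sum_iv_\mu(z_i)\cdot\nabla_{z_i}\alpha\Big)+O(1/N),
\]
which is $O(D+1/N)$ by \eqref{eq:ksd}. Since $\sum_s(q-s+1)^{-1}\le2\sqrt q$, we conclude that
\begin{equation}\label{eq:gain}
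\E[\log(N!\,\mathcal Q)\mid X]\ge q\eta^2\,\mu^{\otimes p}\big(b\cdot\nabla\alpha-\tfrac12\alpha^2\big)-CN\eta^2\big(D+\eta+N^{-1/2}\big).
\end{equation}

\emph{Step 4: combining the two contributions.}
Since $\Div(hb)=b\cdot\nabla h+h\sigma$ for scalar $h$,
\[
\tfrac12b\cdot\nabla\sigma-\tfrac12\Div\big((b\cdot\nabla)b\big)+b\cdot\nabla\alpha-\tfrac12\alpha^2
=-\Div\Theta+\theta\Div(\phi b)-\tfrac12\theta^2\phi^2 .
\]
Because $|\phi|\le1$, the integral of the right side against $\mu^{\otimes p}$ is at least $-\Gamma(\mu)+\theta^2/2$. Insert \eqref{eq:J} and \eqref{eq:gain} in \eqref{eq:BA}, and use \eqref{eq:source} and $N^{-1/2}\le\eta+(N\eta)^{-1}$. This gives
\[
H_k-H_{k+1}\ge\E\Big[\eta D^2+\frac{\eta^2}{2p}\theta^2-CB\eta^2D\Big]-C\eta^2\Big(\zeta+\eta+\frac1{N\eta}\Big).
\]
The inequality $CB\eta^2D\le\frac12\eta D^2+\frac12C^2B^2\eta^3$ now proves \eqref{eq:main}.
\end{proof}

The term $\E D(\mu_k)^2$ is the usual SVGD dissipation. The term $\E\Lambda_\phi(\mu_k)^2$ is due to the batches. It is smaller by a factor $\eta$, but it involves an arbitrary smooth function $\phi$. We next choose $\phi$ so that $\Lambda_\phi(\mu)$ is close to a multiple of $\mu(S\psi)$, for a prescribed field $\psi$.

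\subsection{Convergence results}

On the torus we take the periodic Gaussian kernel
\begin{equation}\label{eq:vm}
\K(x,y)=\exp\Big(\beta\sum_{l=1}^d\big(\cos(x_l-y_l)-1\big)\Big)=e^{-\beta|u(x)-u(y)|^2/2},
\end{equation}
where $\beta>0$ and $u(x)=(\cos x_l,\sin x_l)_{l\le d}\in\R^{2d}$. The scaling $\beta\asymp1/d$ keeps $\K$ of order one at typical distances.

\begin{theorem}\label{thm:torus}
Let $V(x)=\sum_{|\kappa|_1\le r}\hat V_\kappa e^{\mathrm i\kappa\cdot x}$ be real, with $\sum|\hat V_\kappa|\le L$ and $r,L\ge1$. Let $\K$ be given by \eqref{eq:vm}, and assume that
\[
\gamma:=\min_l\big|\,|\hat V_{e_l}|-\beta/2\,\big|>0 ,
\]
where $e_l$ are the coordinate vectors. There is $c=c(r)$ such that the following holds with
\[
C=\big(2pdL\,e^{\beta d}(1+\beta^{-1})(1+\gamma^{-1})\big)^c .
\]
Let $H_0<\infty$, $0<\eta\le1/C$ and $n\ge1$, and put
\[
\mathcal E=\frac{H_0}{n\eta^2}+\eta+\frac1{N\eta}.
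\]
Then every $C^2$ vector field $\psi$ satisfies
\begin{equation}\label{eq:t1}
\frac1n\sum_{k=0}^{n-1}\E|\mu_k(S\psi)|^2\le C\|\psi\|_2^2\,\mathcal E .
\end{equation}
If \eqref{eq:cheeger} also holds, then every $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:t2}
\frac1n\sum_{k=0}^{n-1}\E|\mu_k(f)-\pi(f)|^2\le C\,\mathcal E^{1/3}.
\end{equation}
\end{theorem}

\begin{proof}
Here $C$ and the constants in $O(\cdot)$ have the form given in the statement, and $c(r)$ may change from line to line. Condition \eqref{eq:B} holds with $A=C$. We have
\[
F=\K G,\qquad G_m(x,y)=\beta\sin(x_m-y_m)-\partial_mV(y).
\]
Let $\mu$ be any empirical measure and write $D=D(\mu)$.

\emph{Step 1: functions of small kernel norm.}
Call a function of $x$ \emph{admissible} if it is a sum of at most $C$ terms $t\,e^{\mathrm i\kappa\cdot x}e^{a\cdot u(x)}$, with $|t|\le C$, $|\kappa|_1\le c(r)$, $a\in\R^{2d}$ and $|a|\le2\beta\sqrt d$. For the kernel $e^{\beta u\cdot u'/2}$ on $\R^{2d}$, the monomial $u^\nu$ has squared norm $\nu!\,(2/\beta)^{|\nu|}$, and $e^{a\cdot u}$ has squared norm $e^{2|a|^2/\beta}$. Since $\K(x,y)=e^{-\beta d}\big(e^{\beta u(x)\cdot u(y)/2}\big)^2$, the rules of Section~2 give
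\[
\big\|u^\nu e^{a\cdot u}\big\|_\HH^2\le\nu!\,(2/\beta)^{|\nu|}e^{9\beta d}.
\]
Moreover, $e^{\mathrm i\kappa\cdot x}$ is a sum of $2^{|\kappa|_1}$ monomials in $u(x)$ of degree $|\kappa|_1$, with coefficients of modulus one. Applying \eqref{eq:ksd} to real and imaginary parts, we get
\begin{equation}\label{eq:adm}
\mu(S_lg)=O(D)\qquad\text{for admissible }g .
\end{equation}
A trigonometric polynomial of degree $c(r)$ with coefficients $O(1)$, multiplied by at most two factors $\K(\cdot,y)^{\pm1}$, is admissible. Each component of $\Theta_i$ is a sum of such products as a function of $z_i$, uniformly in the other variables. Integrating first in $z_i$, we find $\Gamma(\mu)=O(D)$. So \eqref{eq:source} holds with $B=C$ and $\zeta=0$. Summing \eqref{eq:main} and using $H_n\ge0$, we obtain
\begin{equation}\label{eq:sum}
\frac1n\sum_{k<n}\E\Big[\frac{D(\mu_k)^2}\eta+\Lambda_\phi(\mu_k)^2\Big]\le C\mathcal E\qquad\text{if }\|\phi\|_2\le1 .
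\end{equation}

\emph{Step 2: recovering a Fourier coefficient.}
Among integer vectors with $|\kappa|_1\le r$, the polynomial
\[
P_l(\kappa)=\frac{\kappa_l(\kappa_l+1)}2\prod_{j=2}^{r^2}\frac{j-|\kappa|^2}{j-1}
\]
equals $1$ at $e_l$ and vanishes elsewhere. Thus $P_l(-\mathrm i\partial)g=\hat g_{e_l}e^{\mathrm iy_l}$ for every trigonometric polynomial $g(y)$ of degree at most $r$. Write $P_l(-\mathrm i\partial)=\sum_\nu p_{l,\nu}\partial^\nu$. The operators $S_1,\dots,S_d$ commute, and we define
\[
w_l=\sum_\nu p_{l,\nu}(-S_1)^{\nu_1}\cdots(-S_d)^{\nu_d}e^{-\mathrm iy_l}.
\]
This is a trigonometric polynomial of degree at most $c(r)$, with coefficients $O(1)$. The identity $-gS_mh=h\,\partial_mg-S_m(gh)$ and \eqref{eq:adm} allow us to integrate by parts against $\mu$, with an error $O(D)$ each time. Hence, for $g$ as above with coefficients $O(1)$,
\[
\mu(gw_l)=\mu\big(e^{-\mathrm iy_l}P_l(-\mathrm i\partial)g\big)+O(D)=\hat g_{e_l}+O(D).
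\]
Apply this to $G_m(x,\cdot)$ and its first derivatives in $x$. We obtain, in the norm $\|\cdot\|_1$ in the variable $x$,
\begin{equation}\label{eq:dual}
\mu\big(G_m(x,\cdot)w_l\big)=\delta_{ml}\,h_l(x)+O(D),\qquad
h_l(x)=\mathrm i\Big(\frac\beta2e^{-\mathrm ix_l}-\hat V_{e_l}\Big).
\end{equation}
By assumption, $|h_l|\ge\gamma$.

\emph{Step 3: the choice of $\phi$.}
By homogeneity, assume that $\|\psi\|_2=1$. Set
\[
\phi(z)=\frac1{\K(z_1,z_2)}\,\mathrm{Re}\sum_l\frac{\psi_l(z_1)\,w_l(z_2)}{h_l(z_1)},
\]
so that $\|\phi\|_2\le C$. Consider the terms of $\Lambda_\phi(\mu)=\sum_i\mu^{\otimes p}(S^{z_i}(\phi b_i))$. For $i\ge2$, the components of $\phi b_i$ are admissible in $z_i$, so these terms are $O(D)$.

For $i=1$, split $b_1$ into the terms $F(z_1,z_j)/(p-1)$. If $j\ge3$, integration in $z_j$ produces $v_\mu(z_1)$, and the contribution is $O(D)$ by \eqref{eq:ksd}. If $j=2$, the factors $\K$ cancel, and \eqref{eq:dual} gives
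\[
\int\phi(x,y)F(x,y)\,\mu(dy)=\psi(x)+O(D)
\]
in the norm $\|\cdot\|_1$. Therefore
\[
\Lambda_\phi(\mu)=\frac{\mu(S\psi)}{p-1}+O(D).
\]
Now \eqref{eq:t1} follows from \eqref{eq:sum}, applied to $\phi/C$.

Finally, by Lemma~\ref{lem:stein}(a), the left side of \eqref{eq:t2} is at most $C(\delta^2+\delta^{-4}\mathcal E)$. If $\mathcal E\le1$, take $\delta=\mathcal E^{1/6}$. Otherwise \eqref{eq:t2} is trivial.
\end{proof}

\begin{remark}\label{rem:complexity}
One can always choose $\beta\in[1/d,2/d]$ with $\gamma\ge1/(4d^2)$. Indeed, $d$ open intervals of length $1/(2d^2)$ cannot cover the closed interval $[1/(2d),1/d]$. Independent uniform initial particles have $H_0\le2L$. Under \eqref{eq:cheeger}, the choice
\[
\eta=\varepsilon^6(2pdL)^{-c(r)},\qquad N\ge\eta^{-2},\qquad n\ge\eta^{-3}
\]
then makes the mean square error \eqref{eq:t2} at most $\varepsilon^2$, for $0<\varepsilon<1$. In particular, the law of a uniformly chosen particle at a uniformly chosen iteration is within $\varepsilon$ of $\pi$ in bounded Lipschitz distance. The condition $\gamma>0$ excludes a true degeneracy. For $V=\beta\cos x_1$, the component $F_1(x,\cdot)$ vanishes identically when $x_1=0$, so the batches produce no noise across that hypersurface.
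\end{remark}

We turn to $\R^d$ and to general potentials. Given a positive definite kernel $\K_*$ and parameters $R\ge1$ and $\lambda\in(0,1]$, let
\begin{equation}\label{eq:kernelRd}
\K(x,y)=\chi(x)\chi(y)+\lambda\,\chi(x)^2\chi(y)^2\K_*(x,y),\qquad\chi(x)=e^{-|x|^2/(2R^2)}.
\end{equation}
The first term is almost constant on the bulk of $\pi$ and generates the noise. The second term provides the compensating drift. The basic choice, available for any smooth $V$, is
\begin{equation}\label{eq:score}
\K_*(x,y)=x\cdot y+\nabla V(x)\cdot\nabla V(y).
\end{equation}
Kernels that depend on the score $\nabla V$ were used earlier in \cite{CMGBO}.

\begin{theorem}\label{thm:Rd}
Let $\Omega=\R^d$ and $r,L\ge1$. Assume the following.
\begin{enumerate}
\item[(i)] $V\in C^4$, and $|\partial^\nu V(x)|\le L(1+|x|)^r$ for $1\le|\nu|\le4$.
\item[(ii)] The Cheeger inequality \eqref{eq:cheeger} holds, $\pi(e^{|x|/L})\le e$, and $H_0\le L$.
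\item[(iii)] $\K_*\in C^4$, and $|\partial^\nu\K_*(x,y)|\le L(1+|x|+|y|)^r$ for $|\nu|\le4$. The RKHS of $\K_*$ contains each $x_l$ and each $\partial_lV$, with norm at most $L$.
\end{enumerate}
There are $c_1,c_2>0$, depending only on $r$, with the following property. For $0<\varepsilon<1$, put $Z=2pdL/\varepsilon$ and $\tau=Z^{c_2}$. Run \eqref{eq:alg} with the kernel \eqref{eq:kernelRd} and
\[
R=Z^{c_1},\qquad\lambda=\tau^{-2},\qquad0<\eta\le\tau^{-4},\qquad N\ge\tau^2/\eta,\qquad n=\lceil\tau/\eta^2\rceil .
\]
Then every $f\in\mathcal F$ satisfies
\[
\frac1n\sum_{k=0}^{n-1}\E|\mu_k(f)-\pi(f)|\le\varepsilon .
\]
In particular, with $\eta=\tau^{-4}$, both $N$ and $n$ can be taken polynomial in $p$, $d$, $L$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Put $R_0=24L^2/\varepsilon$ and assume that $R\ge3R_0$. We write $C_0$ for constants bounded by $(2pdLR_0)^{c(r)}$, and $C_R$ for constants bounded by $(2pdLR)^{c(r)}$. The constants in $O(\cdot)$ are of type $C_R$. None of them depends on $\tau$, $\lambda$, $\eta$ or $N$.

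Decompose $F=F^0+\lambda F^1$ according to \eqref{eq:kernelRd}. Then
\[
F^0(x,y)=\chi(x)\xi(y),\qquad\xi_m=S_m\chi .
\]
Because of the Gaussian weights, $F^0$, $F^1$ and $\K$ satisfy the bounds \eqref{eq:B} with $A=C_R$. Let a superscript $0$ mark the quantities formed with $F^0$. The functional $\Lambda_\phi$ is linear in $F$, and $\Gamma$ is quadratic. By \eqref{eq:B} and \eqref{eq:identity},
\begin{equation}\label{eq:pert}
\Gamma=\Gamma^0+O(\lambda),\qquad\Lambda_\phi=\Lambda_\phi^0+O(\lambda\|\phi\|_1).
\end{equation}
Let $\mu$ be an empirical measure, and let $D=D(\mu)$ be its KSD for the full kernel $\K$. By (iii) and the rules of Section~2, the functions
\begin{equation}\label{eq:features}
\chi,\qquad\chi^2x_l,\qquad\chi^2\partial_lV
\end{equation}
have $\HH$-norm at most $L\lambda^{-1/2}$. Call a linear combination of them \emph{admissible} if its coefficients are $O(1)$. Then $\mu(S_mg)=O(\lambda^{-1/2}D)$ for admissible $g$. Note that $\chi\,\partial_l\chi$ and $\chi\xi_l$ are admissible.

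\emph{Step 1: the compensating drift.}
Put $\bar\xi_i=(p-1)^{-1}\sum_{j\ne i}\xi(z_j)$. Then $b^0_i=\chi(z_i)\bar\xi_i$ and $\sigma^0=\sum_j\xi(z_j)\cdot\bar\xi_j$, so
\[
2\Theta_i^0=\chi(z_i)\Big[\sigma^0\bar\xi_i+\big(\bar\xi_i\cdot\nabla\chi(z_i)\big)\bar\xi_i
+\frac1{p-1}\sum_{j\ne i}\chi(z_j)(\bar\xi_j\cdot\nabla)\xi(z_j)\Big].
\]
As a function of $z_i$, the bracket is affine in $\xi(z_i)$ and $\nabla\chi(z_i)$, with coefficients $O(1)$. Thus the components of $\Theta_i^0$ are admissible in $z_i$. By \eqref{eq:pert}, condition \eqref{eq:source} holds with $B=C_R\lambda^{-1/2}$ and $\zeta=C_R\lambda$.

The choice of parameters gives $\zeta+B^2\eta+(N\eta)^{-1}\le C_R\tau^{-2}$ and $\tau\le n\eta^2\le2\tau$. Once $\tau$ exceeds a suitable constant $C_R$, Theorem~\ref{thm:entropy} applies. Summing \eqref{eq:main}, we get $H_k\le L+1$ for $k\le n$, and
\begin{equation}\label{eq:sumRd}
\frac1n\sum_{k<n}\E\Big[\frac{D(\mu_k)^2}\eta+\Lambda_\phi(\mu_k)^2\Big]\le\frac{C_R}\tau\qquad\text{if }\|\phi\|_2\le1 .
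\end{equation}
Apply the variational inequality for relative entropy to the function $\sum_i|x_i|/L$ on $\Omega^N$. By (ii),
\begin{equation}\label{eq:moment}
\E\mu_k(|x|)\le L(H_k+1)\le3L^2\qquad(k\le n).
\end{equation}

\emph{Step 2: the choice of $\phi$.}
Take $\psi$ from Lemma~\ref{lem:stein}(b), and set
\[
w(y)=\chi(y)y,\qquad\phi(z)=-\frac{\psi(z_1)\cdot w(z_2)}{\chi(z_1)} .
\]
Since $\psi$ is supported in $\{|x|\le R\}$, we have $\|\phi\|_2\le C_R$. For $i\ge2$, the components of $\phi b_i^0$ are admissible in $z_i$, so they contribute $O(\lambda^{-1/2}D)$ to $\Lambda^0_\phi(\mu)$. For $i=1$,
\[
\phi b_1^0=-\frac{\psi(z_1)\cdot w(z_2)}{p-1}\sum_{j\ge2}\xi(z_j).
\]
The terms with $j\ge3$ contribute $O(\lambda^{-1/2}D)$, because $\mu(\xi_m)=\mu(S_m\chi)$. For $j=2$ we use $\xi_mw_l=S_m(\chi^2x_l)-\chi\,\partial_mw_l$. It gives
\[
-\mu(\xi w^{\top})=M+O(\lambda^{-1/2}D),\qquad
M=\int\chi^2\Big(\mathrm{Id}-\frac{xx^\top}{R^2}\Big)d\mu .
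\]
Since $1-e^{-t^2}+t^2e^{-t^2}\le2t$ for $t\ge0$, we have $\|M-\mathrm{Id}\|_{\rm op}\le2\mu(|x|)/R$. The support and the bound of $\psi$ then imply
\[
|\mu(S(M\psi))-\mu(S\psi)|\le C_0\,\mu(|x|)/R .
\]
Combining these estimates with \eqref{eq:pert} and Lemma~\ref{lem:stein}(b), we obtain, for every $\mu$,
\[
|\mu(f)-\pi(f)|\le\frac{L+1+2\mu(|x|)}{R_0}+\frac{C_0\,\mu(|x|)}R
+C_R\big(|\Lambda_{\tilde\phi}(\mu)|+\lambda^{-1/2}D+\lambda\big).
\]
Here $\tilde\phi=\phi/C_R$ is normalized so that $\|\tilde\phi\|_2\le1$.

\emph{Step 3: the choice of exponents.}
Take $\mu=\mu_k$, take expectations and average over $k<n$. By \eqref{eq:sumRd}, \eqref{eq:moment} and $\eta\le\lambda$,
\[
\frac1n\sum_{k<n}\E|\mu_k(f)-\pi(f)|\le\frac{8L^2}{R_0}+\frac{3L^2C_0}R+\frac{C_R}{\sqrt\tau}.
\]
The first term equals $\varepsilon/3$. Since $C_0\le Z^{c(r)}$, we can choose $c_1$ so that $R\ge3R_0$ and the second term is at most $\varepsilon/3$. Then $C_R$ is bounded by a power of $Z$ that depends only on $r$. We choose $c_2$ so that the requirement on $\tau$ in Step~1 holds and the third term is at most $\varepsilon/3$.
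\end{proof}

\section{Examples}

\subsection{Spin systems and log-concave targets}

For the XY model $V(x)=-\sum_{l<m}J_{lm}\cos(x_l-x_m)$ we have $r=2$ and $\hat V_{e_l}=0$. So Theorem~\ref{thm:torus} applies with $\beta=1/d$ and $\gamma=\beta/2$. The Stein bound \eqref{eq:t1} holds at every temperature. When the operator norm of the coupling matrix is below an absolute constant, $\pi$ satisfies a log-Sobolev inequality uniformly in $d$ \cite{BB}. Then \eqref{eq:cheeger} holds with $L$ polynomial in $d$, and RBM-SVGD with the kernel \eqref{eq:vm} is a polynomial-time sampler in the sense of Remark~\ref{rem:complexity}.

On $\R^d$, suppose that the bound in (i) holds for $1\le|\nu|\le5$. Then the kernel \eqref{eq:score} satisfies (iii), after doubling $r$ and replacing $L$ by a polynomial in $d$ and $L$. Evaluating $F$ then requires a Hessian-vector product. If moreover $\nabla^2V\ge\alpha\,\mathrm{Id}$ with $\alpha>0$, then (ii) holds for independent standard Gaussian initial particles, with a constant polynomial in $d$, $L$ and $1/\alpha$; see \cite{Bo} for the Cheeger inequality. This covers Bayesian logistic regression with a fixed Gaussian prior. If $V$ is a polynomial of bounded degree $s$ with controlled coefficients, one can instead take $\K_*=(1+x\cdot y)^s$, which does not involve the score.

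\subsection{Comparison with SVGD}

The next example shows that the speed in Theorem~\ref{thm:torus} is not inherited from \eqref{eq:svgd}.

\begin{proposition}\label{prop:slow}
Let $V=0$ on $\T^d$, let $\K$ be given by \eqref{eq:vm}, and let $\kappa\in\mathbb Z^d\setminus\{0\}$. Start \eqref{eq:svgd} from independent particles with density proportional to $1+\cos(\kappa\cdot x)$, and let $\mu(t)$ be the empirical measure. Then $f=|\kappa|^{-1}\cos(\kappa\cdot x)\in\mathcal F$ satisfies
\[
\E\mu(t)(f)-\pi(f)\ge\frac1{4|\kappa|}\qquad\text{for}\quad
0\le t\le\frac1{16|\kappa|^2}\min\Big\{N,\ \prod_l|\kappa_l|!\,(2/\beta)^{|\kappa_l|}\Big\}.
\]
\end{proposition}

\begin{proof}
Write $\K(x,y)=K(x-y)$. The Fourier coefficients of $K$ are nonnegative and sum to $K(0)=1$. In terms of modified Bessel functions,
\[
\hat K_\kappa=\prod_le^{-\beta}I_{|\kappa_l|}(\beta)\le\prod_l\frac{(\beta/2)^{|\kappa_l|}}{|\kappa_l|!}.
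\]
The energy $U=N^{-2}\sum_{i,j}K(X_i-X_j)-\hat K_0$ is nonnegative, and $\dot U=-\frac2N\sum_i|\dot X_i|^2$. Also $\E U(0)\le N^{-1}+\hat K_\kappa/2$. By the Cauchy--Schwarz inequality,
\[
\E|\mu(t)(f)-\mu(0)(f)|\le\big(t\,\E U(0)/2\big)^{1/2}\le\frac1{4|\kappa|}
\]
in the stated range of $t$. Finally, $\E\mu(0)(f)=1/(2|\kappa|)$ and $\pi(f)=0$.
\end{proof}

Take $\kappa=(1,\dots,1)$ and $\beta=1/d$. Then SVGD keeps an error of at least $1/(4\sqrt d)$ up to time $\min\{N,(2d)^d\}/(16d)$, and so do its time averages. The initial entropy is at most $\log2$. By Theorem~\ref{thm:torus}, RBM-SVGD with $p=2$ brings the averaged error below $1/(8\sqrt d)$ within time $n\eta\le(2d)^c$, for every even $N\ge(2d)^c$, where $c$ is an absolute constant. In fixed dimension, taking $|\kappa|\asymp1/\varepsilon$ and $N$ large gives a similar separation between superexponential and polynomial dependence on $1/\varepsilon$. The proposition makes no claim about SVGD at times beyond the order of $N$.

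\section{Conclusion}

We have shown that the random batches in RBM-SVGD dissipate entropy in directions that the kernel barely detects. Under a Cheeger inequality, and for the kernels and potentials of Theorems~\ref{thm:torus} and~\ref{thm:Rd}, this gives sampling with polynomially many particles and iterations, without injected noise. The guarantees are averaged over the iterations and use a constant step, a fixed kernel and exact gradients. We have not obtained a bound for the last iterate, and we have not optimized the exponents. It also remains open whether the unweighted Gaussian kernel on $\R^d$ gives polynomial complexity for a comparable class of targets.

\appendix

\section{Proof of Lemma \ref{lem:stein}}\label{app:stein}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
Put $\bar f=f-\pi(f)$. By \eqref{eq:cheeger}, the functional
\[
\nabla g\mapsto-\pi(\bar fg)=-\pi\big(f\,(g-\pi(g))\big)
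\]
is well defined on gradients of $C^1_c$ functions, and it has norm at most $L$ in $L^1(\pi;\R^d)$. The Hahn--Banach theorem gives a measurable field $\psi^0$ with $|\psi^0|\le L$ and $\pi(\psi^0\cdot\nabla g)=-\pi(\bar fg)$ for all $g\in C_c^1$. Taking $g=e^V\tilde g$ shows that $S\psi^0=\bar f$ in the sense of distributions.

Let $\vartheta=1$ in case (a), and let $\vartheta(x)=\min\{1,(2-|x|/R_0)_+\}$ in case (b). Then
\[
S(\vartheta\psi^0)=\vartheta\bar f+\nabla\vartheta\cdot\psi^0,
\]
and $\vartheta\bar f$ is $3$-Lipschitz. For $0<\delta\le1$, let $\varrho$ be a product of $d$ copies of a fixed smooth one-dimensional probability density, rescaled to be supported in $[-\delta/\sqrt d,\delta/\sqrt d]$. The field $\psi=(\vartheta\psi^0)*\varrho$ satisfies $\|\psi\|_2\le cdL\delta^{-2}$ with $c$ absolute, and
\[
S\psi(x)=\big(S(\vartheta\psi^0)*\varrho\big)(x)+\int\big(\nabla V(x-y)-\nabla V(x)\big)\cdot(\vartheta\psi^0)(x-y)\,\varrho(y)\,dy .
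\]
Consequently,
\[
|S\psi-\vartheta\bar f|\le L\sup|\nabla\vartheta|+\delta\big(3+L\sup\|\nabla^2V\|_{\rm op}\big).
\]
The last supremum is over the torus in case (a), and over $\{|x|\le3R_0\}$ in case (b). This proves (a). For (b), choose $\delta$ so that the last term equals $1/R_0$, and use $|\nabla\vartheta|\le1/R_0$ and $|(1-\vartheta)\bar f|\le2|x|/R_0$.
\end{proof}

\end{document}
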